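# PRICING COMBINATORIAL MARKETS FOR DOUBLE-ELIMINATION TOURNAMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial prediction market keeps the prices of logically related bets consistent. Chen, Goel and Pennock showed that this can be done in polynomial time for natural bets on a single-elimination tournament. We ask what happens when a team must lose twice. The answer depends on the link function, the rule that places each loser in the losers' bracket. Organizers choose this rule to postpone rematches, and we show that doing so has an unavoidable computational cost. Among brackets with no rematch in the first $r$ stages, the cheapest to price costs $2^{\Theta(r\log r)}$ for bets on game winners and $2^{\Theta(r^2)}$ for bets on matchups, up to factors polynomial in the number $n$ of teams. Postponing rematches as long as possible therefore costs $n^{\Theta(\log\log n)}$ and $n^{\Theta(\log n)}$, respectively. The lower bounds hold for every such bracket. They are unconditional for the size of linear programs describing arbitrage-free prices. Under the Exponential Time Hypothesis they hold for the running time of every arbitrage-free cost-function market maker with polynomially bounded loss.

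*Key words and phrases.* Combinatorial markets, double elimination, extension complexity, link functions, logarithmic market scoring rule.

## 1. Introduction

One bad afternoon should not end a good team's season. For this reason, competitions from college baseball to video games use double elimination: a team that loses once drops into a second bracket, from which it can still win the title. The organizer must decide where each loser lands. This rule is called the *link function*, and its main purpose is to keep two teams that have already played from meeting again too soon.

For single elimination, Chen, Goel and Pennock [7] built a polynomial-time market maker for bets on who wins a game and on who beats whom. Their method relies on the games forming a tree. A double-elimination tournament consists of two trees, with the link function connecting them at every level. Can such a tournament still be priced? In particular, can the organizer avoid rematches and keep the market tractable?

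In this paper we determine the trade-off. The losers' bracket has $\log n$ stages, and rematches can be excluded from the first $r$ of them exactly when $r2^r\le n$. The table gives the cost of pricing under the best link function that does so.

| | Bets on winners | Bets on matchups |
|---|---|---|
| Cost, up to $n^{O(1)}$ factors | $2^{\Theta(r\log r)}$ | $2^{\Theta(r^2)}$ |
| Largest $r$ allowing polynomial time | $\Theta(\log n/\log\log n)$ | $\Theta(\sqrt{\log n})$ |
| Cost at the largest feasible $r$ | $n^{\Theta(\log\log n)}$ | $n^{\Theta(\log n)}$ |

The upper bounds are for exact pricing under the logarithmic market scoring rule. The time lower bounds assume the Exponential Time Hypothesis (ETH). They apply to every link function that avoids rematches for $r$ stages, and they allow other market makers and an additive pricing error of $1/3$. The matchup column also gives the complexity of computing a team's exact title probability from a matrix of head-to-head probabilities.

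The link function matters in two further ways. The familiar links that reverse the order of the losers, or exchange their two halves, permit winner bets to be traded in polylogarithmic time. For another explicit link, approximate pricing is NP-hard and computing title probabilities is #P-hard.

The algorithm for winner bets records where each team is going instead of which team it is. There are $n$ teams but only $O(\log^2 n)$ possible futures from any position. For the lower bound, we show that avoiding rematches forces one of two structures: a very large clique minor, or $\Omega(r)$ long paths in the losers' bracket that are repeatedly connected to one another. Bets can make each such path store $\Omega(\log r)$ bits in the pattern of its upsets. The bounds are asymptotic, and their constants are too large to say anything about a particular 64-team event.

**Related Work.** Pricing under Hanson's logarithmic market scoring rule [9] is #P-hard for many simple languages [6]. Pennock and Xia [15] extended the method of [7] by characterizing the securities that preserve a decomposable Bayesian network. Kroer et al. [13] price richer single-elimination bets by integer programming, without a polynomial time guarantee. Hossain, Wang and Yu [10] give general algorithms that are sublinear in the number of outcomes, which here is exponential in $n$.

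Stanton and Vassilevska Williams [16] studied link functions and proposed one that is optimal for avoiding repeated matchups. Our Lemma 2.1 is a result of the same kind, and we claim no novelty for it. Edwards [8] calculated winning probabilities in double-elimination tournaments. Brandes, Marmulla and Smokovic [4] compute such probabilities for World Cup formats by exploiting the limited mixing of team trajectories. Aziz et al. [3] prove hardness for the different problem of choosing a favorable draw. We know of no earlier lower bound connecting rematch avoidance with pricing or with winning probabilities.

Embedding a hard model through a graph minor is a standard technique in inference [5] and extension complexity [2]. It does not suffice here. Our best brackets have treewidth $O(r)$, so pairwise interactions between adjacent game results can be handled in time $n^{O(1)}2^{O(r)}=n^{O(1)}$. The superpolynomial cost comes from bets that follow a team through many games.

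Section 2 describes the markets and the tournaments. Section 3 contains the algorithms and lower bounds. Two arguments of a standard kind are given in Appendix A.

## 2. Preliminaries

Throughout, $\log$ has base 2, and $[A]$ is the indicator of an event $A$.

### 2.1. Prediction Markets

**2.1.1. Market Makers.** Let $\Omega$ be the outcome space, and let $\phi(\omega)$ be the vector of 0/1 payoffs of the securities on offer. The *price polytope* is the convex hull of the vectors $\phi(\omega)$. Its points are the arbitrage-free price vectors.

A market maker is specified by a convex differentiable cost function $C$ of the vector $q$ of outstanding shares. It quotes prices $\nabla C(q)$ and charges $C(q')-C(q)$ for a trade from $q$ to $q'$. Using the requirements of [1], we call it *admissible* if its prices always lie in the price polytope and its loss satisfies

$$q\cdot\phi(\omega)-\bigl(C(q)-C(0)\bigr)\le B\qquad\text{for all }q,\omega,$$

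where $B$ is a known positive integer bounded by a polynomial in $n$.

The logarithmic market scoring rule (LMSR) with fixed liquidity $b>0$ is

$$C(q)=b\ln Z(q),\qquad Z(q)=\sum_{\omega\in\Omega}e^{q\cdot\phi(\omega)/b}.$$

Its loss is at most $b\ln|\Omega|$, so it is admissible for our tournaments. As in [7], upper bounds count arithmetic operations.

**2.1.2. Betting Languages.** The *winner language* consists of the securities "team $i$ wins game $g$". The *matchup language* consists of the securities "team $i$ beats team $j$ in game $g$". Every winner security is a sum of matchup securities.

A conditional bet $A|A'$ is implemented in [7] by trading $AA'$ and $\bar AA'$ in amounts determined by their prices. Our algorithms support these trades for "$i$ wins $g$ given that it plays there" and "$i$ beats $j$ in $g$ given that they meet there", within the bounds for the respective languages.

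A function on $\Omega$ is *tradable* in a language if it is an integer constant plus an integer combination of that language's payoffs.

### 2.2. Double-Elimination Tournaments

Let $n=2^h$. A *node of height $s$* is a binary string of length $h-s$, and $v$ is *below* $u$ if $u$ is a prefix of $v$. Teams are the nodes of height 0. We write $i_s$ for the node of height $s$ above team $i$.

The winners' bracket is the single-elimination tournament with a game $W(v)$ at each node of positive height. A *link function* $\pi$ is a height-preserving permutation of these nodes. The loser of $W(v)$ drops to node $\pi(v)$ in a second copy of the tree, the losers' bracket.

Each node $x$ of the losers' bracket has a *survivor*. At height 1, this is the team that drops to $x$. At greater heights, the survivors of the two children play a game $M(x)$. Its winner plays the team dropping to $x$ in a game $D(x)$, whose winner is the survivor of $x$. The losers' games of height $s$ form *stage* $s$. Finally, the survivor of the root plays the undefeated team for the title. Allowing a replay of this final would not affect our arguments.

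We picture teams moving along *wires*. Each game has two incoming wires, an outgoing winner's wire and an outgoing loser's wire. An outcome assigns to each game a bit $\omega_g$ that specifies which incoming wire supplies the winner. Thus $\Omega=\{0,1\}^{2n-2}$.

The *block* of a node $x$ of height at least 2 is the set of losers' games at or below $x$. It is connected by wires, and we identify it with $x$.

For $2\le r\le h$, a bracket is *$r$-rematch-free* if, in every outcome, no losers' game of height at most $r$ is played by two teams that have met before.

**Lemma 2.1.** *A bracket is $r$-rematch-free if and only if, whenever $v$ is strictly below $v'$ and both have heights in $\{1,\dots,r\}$, the nodes $\pi(v)$ and $\pi(v')$ lie below different nodes of height $r$. Such a bracket exists if and only if $r2^r\le n$.*

*Proof.* If two teams meet at $W(v)$ and meet again in the losers' bracket, one dropped from $v$ and the other from a node above $v$. So the condition is sufficient. If it fails, let the winner of $W(v)$ lose at $W(v')$, and let the teams dropping from $v$ and $v'$ win until they meet. This is a rematch at height at most $r$.

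For each $s\le r$, a node of height $r$ has $2^{r-s}$ nodes of height $s$ at or below it. Under the condition, their preimages, over all $s$, have disjoint sets of teams below them. Hence $r2^r\le n$.

Conversely, if $r2^r\le n$, then $c=\lceil\log r\rceil\le h-r$. Write a node of height $s\le r$ as $yaz$, where $|a|=c$ and $|z|=r-s$, and read $a$ as a residue modulo $2^c$. Define

$$\pi(y\,a\,z)=y\,(a+s)\,z,\tag{2.1}$$

and let $\pi$ be the identity above height $r$. Comparable nodes of different heights at most $r$ have the same field $a$. Their images have different fields, and so lie below different nodes of height $r$. □

We call (2.1) the *shift link*. When an $r$-rematch-free bracket is under discussion, a game in either tree is *low* if its height is at most $r$.

## 3. Pricing Combinatorial Markets for Double-Elimination Tournaments

Section 3.1 develops tools for lower bounds and exhibits an NP-hard link function. Section 3.2 gives the algorithms. Sections 3.3 and 3.4 show that, up to polynomial factors and the constant in the exponent, no link function improves on the shift link.

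### 3.1. Computational Complexity

We say that a language *encodes $N$ bits* on a bracket if there are tradable functions $\rho\ge0$ and $f_{jl}$, for $1\le j,l\le N$, such that

$$\bigl\{(f_{jl}(\omega))_{j,l}:\rho(\omega)=0\bigr\}=\bigl\{(\xi_j\xi_l)_{j,l}:\xi\in\{0,1\}^N\bigr\}.$$

All our encodings are computed from the bracket in polynomial time and have polynomially bounded coefficients.

We build $\rho$ in a bounded number of steps. Suppose $\rho'$ is tradable and is nonnegative wherever $\rho=0$. For an integer $K>\max|\rho'|$, the function $K\rho+\rho'$ is nonnegative and vanishes exactly where $\rho=\rho'=0$. We describe this step as *imposing* $\rho'=0$.

The *extension complexity* of a polytope is the least number of inequalities in a linear program whose feasible region projects onto it.

**Lemma 3.1.** *Suppose a language encodes $N$ bits on a bracket.*

1. *Its price polytope has extension complexity at least $1.5^N$.*
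2. *For any admissible market maker, the independence number of a graph with at most $N$ vertices can be computed in time $n^{O(1)}$ from price queries answered with additive error $1/3$. The queries use polynomially bounded integer share vectors.*

*Proof.* The equation $\rho=0$ defines a face of the price polytope. The functions $f_{jl}$ map this face affinely onto $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^N\}$, whose extension complexity is at least $1.5^N$ [12]. Passing to a face or an affine image cannot increase extension complexity. Part (2) is proved in Appendix A. □

The next lemma shows that avoiding rematches makes winner bets expressive.

**Lemma 3.2.** *On an $r$-rematch-free bracket, the following are tradable in the winner language:*

1. *the indicator that one team follows a given directed path of wires $e_0,\dots,e_\ell$, where $\ell\ge1$ and the games between these wires are low;*
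2. *every integer-valued function of $(\omega_g,\omega_{g'})$, where $g$ and $g'$ are low games joined by a wire.*

*Proof.* First, $[i\text{ is on }e]$ is tradable for every team $i$ and wire $e$. It is constant on a starting wire, and it is a security on a winner's wire. On a loser's wire, it is the sum of the indicators for the two incoming wires minus that for the winner's wire.

A team has at most one possible route to $e_\ell$. This is clear in the winners' bracket. In the losers' bracket, its route is determined by the node from which it drops, and Lemma 2.1 leaves at most one such node. The indicator in (1) is therefore the sum of $[i\text{ is on }e_\ell]$ over all teams $i$ that can reach $e_0$.

Paths through a single game show that $\omega_g$ and $\omega_{g'}$ are tradable. A path through both gives the product of one of $\omega_g,1-\omega_g$ with one of $\omega_{g'},1-\omega_{g'}$. Together with the constants, these generate all the functions in (2). □

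Fix heights $m<t\le r$. A *connector* is a pair $(v,v')$ of winners' nodes, with $v$ strictly below $v'$ and both heights in $\{2,\dots,m-1\}$. Its *games* are those on the path from $W(v)$ to $W(v')$, and its *base* is the node of height $m$ above them. It *joins* the height-$t$ blocks containing $D(\pi(v))$ and $D(\pi(v'))$. These blocks are distinct by Lemma 2.1.

An *$(m,t)$-connector graph* is a simple graph on the blocks of height $t$, with each edge assigned a connector joining its ends. Different edges must have connectors with different bases.

**Lemma 3.3.** *Given a $K_N$ minor of a connector graph, the winner language encodes $N$ bits.*

*Proof.* The blocks and the connectors are disjoint connected sets of low games. The minor therefore gives $N$ disjoint connected sets of low games, every two of which are joined by a wire. Let $\rho$ be the sum of $[\omega_g\ne\omega_{g'}]$ over wires inside these sets. It vanishes exactly when $\omega$ has a constant value $\xi_j$ on each set $j$. Read $\xi_j$ from one game of that set, and $\xi_j\xi_l$ from the ends of a wire between sets $j$ and $l$. All these functions are tradable by Lemma 3.2. □

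We find minors using a constructive form of Mader's theorem [14], proved in Appendix A.

**Lemma 3.4.** *Let $N\ge2$. In a nonempty simple graph with $|E|\ge3N^2|V|$, a $K_N$ minor can be found in polynomial time.*

**Corollary 3.1.** *There is an explicit sequence of link functions for which approximating winner prices to within $1/3$ is NP-hard, for every admissible market maker.*

*Proof.* Take $h$ large and $r=\lfloor h/3\rfloor$. Use the shift link, except at height 4, where we set

$$\pi(y_0\,y_1\,a\,z_1\,z_0)=y_0\,z_1\,(a+4)\,y_1\,z_0,\qquad |y_1|=|z_1|=r-6,\quad |z_0|=2.$$

The field $a$ behaves as before, so the bracket is $r$-rematch-free.

Set $y_0$, $a$ and $z_0$ to zero. For each pair $(y_1,z_1)$, the resulting node and its parent form a connector. These connectors have distinct bases at height 6, and they join the blocks $(0,z_1,4)$ and $(0,y_1,5)$. They form a $(6,r)$-connector graph containing $K_{N,N}$, where $N=2^{r-6}=\Omega(n^{1/3})$. Contracting a perfect matching gives a $K_N$ minor. Apply Lemmas 3.3 and 3.1. □

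### 3.2. Tractable Link Functions

A *grouping* partitions the games into groups arranged in a rooted tree of depth $O(h)$. Each group has at most two children, and every wire between groups joins a child to its parent. We run the usual sum-product algorithm [18] on this tree. Its cost depends on how the wires are labeled.

**Lemma 3.5.** *Suppose a grouping has at most $w$ games in each group. Then an LMSR trade or price query in the winner language takes $(\log n)^{O(w)}$ operations. In the matchup language it takes*

$$O(h)\cdot\max_G\,(2\Lambda_G)^{O(|G|)}$$

*operations, where $\Lambda_G$ is the number of teams that can reach group $G$. Initialization costs $O(n)$ times these bounds.*

*Proof.* For winner bets, label a wire by a directed path from that wire to an exit of the tournament. The label represents the remaining route of the team on the wire. A route is determined by where its at most two losses occur, so there are $O(h^2)$ labels per wire.

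Call the labels at a game $g$ consistent with $\omega_g$ if the route on the selected incoming wire continues as the route on the winner's wire, and the other continues as the route on the loser's wire. Working backwards from the exits shows that each outcome has exactly one consistent labeling.

The label on a team's starting wire determines every game that the team wins or loses. Thus

$$Z(q)=\sum_{\omega,\ \text{labels}}\ \prod_g\psi_g,$$

where $\psi_g$ depends only on $\omega_g$ and the four labels at $g$. The factor $\psi_g$ is the consistency indicator, multiplied, at a first-round game, by the exponential weights of all bets on its two teams. A trade changes just one factor.

For each group, store a table indexed by the labels of the wires to its parent. Each entry sums the product of the factors in the group's subtree over all other labels and bits in that subtree. The table can be computed from the children's tables by enumerating at most $w$ bits and $4w$ labels. After a trade we recompute the tables on one path to the root, which takes $h^{O(w)}$ operations. The root gives $Z(q)$ and hence the cost of the trade. To find a price, temporarily restrict the relevant factor to the event in question and divide the resulting sum by $Z(q)$.

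For matchup bets, label each wire by its team, with the starting labels fixed. Each outcome again has exactly one consistent labeling, now by working forwards. A bet on game $g$ changes only $\psi_g$, and the same procedure applies. □

**Theorem 3.1.** *For the $r$-rematch-free shift link, an LMSR trade or price query takes $(\log n)^{O(r)}$ operations in the winner language and $n^{O(1)}2^{O(r^2)}$ operations in the matchup language.*

*Proof.* Use the notation of (2.1). For each $y$ and $z$, let $G(y,z)$ contain all games at the nodes $yaz$, as $a$ varies. Let $G(y)$ contain the games of heights $r+1,\dots,r+c$ at or below $y$. Give each higher node its own group, and put the final in the root group.

The parent of $G(y,z)$ is obtained by deleting the last bit of $z$, or is $G(y)$ if $z$ is empty. The other groups follow the tournament tree. Since $\pi$ changes only $a$, this is a grouping.

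Each of $G(y,z)$ and $G(y)$ has $O(2^c)=O(r)$ games and can be reached only by the $2^{r+c}$ teams below $y$. Every other group has at most four games. Apply Lemma 3.5. □

Note that $(\log n)^{O(r)}\le n^{O(1)}2^{O(r\log r)}$, as one sees by considering $r\le\sqrt h$ and $r>\sqrt h$ separately.

**Corollary 3.2.** *Suppose that at each height the link keeps the order of the losers, reverses it, exchanges its two halves, or does both of the latter. Then a trade takes $(\log n)^{O(1)}$ operations for winner bets and $n^{O(1)}$ operations for matchup bets.*

*Proof.* Reversal complements every bit of a node, and exchanging halves complements its first bit. These tree automorphisms generate a group of order four. Its orbits on nodes form a tree in which each orbit has at most two children, and $\pi$ preserves each orbit. Group the games by orbit and apply Lemma 3.5. □

### 3.3. Betting on Game Winners

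Fix an arbitrary $r$-rematch-free bracket, and put

$$k=\lfloor r/8\rfloor,\qquad m=4k,\qquad I=\{2k,\dots,4k-1\}.\tag{3.1}$$

Let $Q$ be the largest power of two not exceeding $r^{1/3}$, and set

$$S=Q(Q+1),\qquad \Delta=\lceil8\log r\rceil,\qquad t_j=m+(j+1)\Delta\quad(0\le j\le S).$$

We assume throughout this section that $r$ is sufficiently large. In particular, $t_S\le r$.

For a team $i$ and $s\in I$, let $\beta_s(i,t)$ be the block of height $t$ containing $D(\pi(i_s))$. For a chosen team $i^*$, define the *rings*

$$R(s,j)=\beta_s(i^*,t_j)\setminus\beta_s(i^*,t_{j-1})\qquad(s\in I,\ 1\le j\le S).$$

Each ring is connected, since winner's wires lead from any of its games to its top game without leaving it. The rings are pairwise disjoint. For different values of $s$, this follows from Lemma 2.1.

**Lemma 3.6.** *In polynomial time one can find either*

1. *a connector graph and a $K_{r^2}$ minor of it; or*
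2. *a team $i^*$ and connectors $\kappa(j,s,s')$ with distinct bases, one for each $1\le j\le S$ and $s<s'$ in $I$, such that the two ends of $\kappa(j,s,s')$ send their losers into $R(s,j)$ and $R(s',j)$.*

*Proof.* For each $j\ge1$, greedily construct a maximal $(m,t_j)$-connector graph $H_j$ using connectors with heights in $I$. Let $E_j$ be its edge set. If $|E_j|\ge3r^4n2^{-t_j}$ for some $j$, Lemma 3.4 gives (1). Assume otherwise.

Fix $(j,s,s')$, and classify the teams by the ordered pair

$$\bigl(\beta_s(i,t_j),\ \beta_{s'}(i,t_j)\bigr).$$

Call a team *bad* for this triple if its class has at most $3\cdot2^{t_{j-1}}$ members.

There are $2^m|E_j|$ teams whose ancestor $i_m$ is a base used by $H_j$. For every other team, maximality implies that the connector $(i_s,i_{s'})$ joins blocks already adjacent in $H_j$. These other teams therefore lie in at most $2|E_j|$ classes. The number of bad teams is at most

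$$2^m|E_j|+6\cdot2^{t_{j-1}}|E_j|\le7\cdot2^{t_{j-1}}|E_j|<21r^4n2^{-\Delta}\le\frac{21n}{r^4}.$$

There are at most $r^3$ triples, so some team $i^*$ is bad for none of them.

For any block $x$ of height $t\ge m$, exactly $2^t$ teams satisfy $\beta_s(i,t)=x$. Indeed, $x$ has $2^{t-s}$ nodes of height $s$ below it, and the preimage of each has $2^s$ teams below it.

Now take the class of $i^*$ for a triple $(j,s,s')$. Discard the teams with $\beta_s(i,t_{j-1})=\beta_s(i^*,t_{j-1})$, and likewise for $s'$. At most $2\cdot2^{t_{j-1}}$ teams are discarded, so more than $2^{t_{j-1}}$ remain. For each remaining team, $(i_s,i_{s'})$ sends its losers into the required rings. These connectors have more than

$$2^{t_{j-1}-m}\ge2^\Delta\ge r^3$$

different bases. We can therefore choose one for each triple without repeating a base. □

Storing one bit in each ring and tying together the rings with the same $s$ would encode only $O(r)$ bits. We gain the factor $\log r$ by making the bits of successive rings periodic and storing information in their phase.

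**Theorem 3.2.** *For all sufficiently large $r$, the winner language encodes $\Omega(r\log r)$ bits on every $r$-rematch-free bracket.*

*Proof.* In case (1) of Lemma 3.6, apply Lemma 3.3. Suppose we are in case (2).

*Step 1: one bit for each ring.* The *spine* of $s$ is the directed path of winner's wires that leaves $\beta_s(i^*,t_0)$ and climbs through $R(s,1),\dots,R(s,S)$. Name the incoming wires at each game on a spine so that $\omega_g=0$ means that the team arriving along the spine wins.

Enlarge $R(s,j)$ by adding the games of the connectors $\kappa(j,s,s')$ with $s'>s$. The enlarged rings are disjoint and connected. Any two with the same $j$ are joined by a wire.

As in Lemma 3.3, impose that $\omega$ is constant on each enlarged ring, and call its value $\eta_{s,j}$. Every array of bits $(\eta_{s,j})$ occurs. On the outcomes that remain, Lemma 3.2 shows that each of

$$\eta_{s,j},\qquad \eta_{s,j}\eta_{s',j},\qquad \prod_{j\in J}(1-\eta_{s,j})$$

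agrees with a tradable function, where $J$ is any interval. The last expression is the indicator that one team follows the spine through all the rings indexed by $J$.

*Step 2: one number for each spine.* Give $s$ the period $p_s=Q$ if $s<3k$, and $p_s=Q+1$ otherwise. For every interval $J\subseteq\{1,\dots,S\}$ of length $p_s$, we have

$$\sum_{j\in J}\eta_{s,j}-1+2\prod_{j\in J}(1-\eta_{s,j})=\Bigl|\sum_{j\in J}\eta_{s,j}-1\Bigr|.$$

Impose that the sum of all these expressions vanishes. Then every $p_s$ consecutive bits on spine $s$ contain exactly one 1. Equivalently,

$$\eta_{s,j}=[\,j\equiv X_s \pmod{p_s}\,]$$

for a unique $X_s\in\{0,\dots,p_s-1\}$. Every choice of the numbers $X_s$ occurs.

*Step 3: comparing the numbers.* Let $s<3k\le s'$, and let $a,a'$ be possible values of $X_s,X_{s'}$. By the Chinese remainder theorem, some $j\in\{1,\dots,S\}$ is congruent to $a$ modulo $Q$ and to $a'$ modulo $Q+1$. For this $j$,

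$$[X_s=a]\,[X_{s'}=a']=\eta_{s,j}\eta_{s',j}.$$

Hence every integer-valued function of $(X_s,X_{s'})$ agrees with a tradable function on the remaining outcomes.

Impose $\sum_{s=2k}^{3k-1}[X_s\ne X_{s+k}]=0$. The binary digits of $X_{2k},\dots,X_{3k-1}$ are still unrestricted. A product of a digit of $X_s$ and a digit of $X_{s''}$, where $s,s''<3k$ may be equal, is now a function of $(X_s,X_{s''+k})$. We have therefore encoded $k\log Q=\Omega(r\log r)$ bits. □

### 3.4. Betting on Matchups

With matchup bets, the identity of a team can carry $\Omega(r)$ bits. We prove the lower bound through the classical model in which team $i$ beats team $j$ with probability $p(i,j)=1-p(j,i)$, independently whenever they meet. In single elimination, this is the model maintained by the restricted market of [7] that offers only conditional matchup bets.

Title probabilities in this model can be computed by the matchup algorithm of Lemma 3.5, with $p(i,j)$ as the weight for $i$ beating $j$. For the shift link this takes $n^{O(1)}2^{O(r^2)}$ operations.

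A *$k$-bit constraint system* on a graph specifies, for each edge, which pairs of labels in $\{0,1\}^k$ are allowed at its ends. A *solution* labels the non-isolated vertices so that every edge has an allowed pair.

**Lemma 3.7.** *Let $k\ge1$ and $m<r$. On an $r$-rematch-free bracket, let $H$ be an $(m,r)$-connector graph with edge set $E$, all of whose connectors have heights at least $k+3$. Given a $k$-bit constraint system on $H$ with $\sigma$ solutions, one can construct in polynomial time a matrix $p$ with entries in $\{0,\frac12,1\}$ and a team $z^*$ such that*

$$\Pr(z^*\text{ wins the title})=\sigma\,4^{-k|E|}.$$

*Proof.* Each edge will draw two random labels and send one to each of its ends. The team $z^*$ will win exactly when these labels form a solution.

*Pools.* Let an edge $e$ have connector $(v,v')$, where $v$ drops into block $u$ and $v'$ into block $u'$. Choose a node of height $k$ below each child of $v$. The teams below these two nodes form the *pools* $A(e,u)$ and $A(e,u')$. The *label* of a pool team is its last $k$ bits. The winner of the $k$ rounds within a pool is its *envoy*. Teams in no pool are *ordinary*.

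Prescribe the bits of all winners' games, except those inside pools and the games $W(v)$, so that for each connector:

- the two envoys reach $W(v)$;
- the winner of $W(v)$ reaches $W(v')$ and loses there;
- the game at the base is won from the child not containing the connector.

These requirements are compatible because the bases are distinct. They determine the height $d(z)$ at which each ordinary team $z$ first loses. The team that wins the winners' bracket is ordinary. Call it $z^*$, and put $d(z^*)=h+1$.

An *early opponent* of a pool is an ordinary team that plays on the path from that pool to $W(v')$, inclusive. It loses at a node above the pool, of height at most $m$. By Lemma 2.1, it cannot meet a member of that pool in a low losers' game. The *gatekeeper* of a block $u$ of height $r$ is the ordinary team that drops into $D(u)$.

*Seniority.* Order the edges of $H$ by an arbitrary seniority. Each edge $e$ at $u$ sends one envoy into block $u$. We say that $e$ *feeds* the wires on that envoy's path, from its drop up to the entrance of $D(u)$. The *head* of a fed wire is the most senior edge feeding it.

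We say that $e$ *checks* $e'$ at $u$ if they head the two incoming wires of a game in block $u$ and $e$ is the senior. The *lead pool* of $u$ is $A(e,u)$ for the most senior edge $e$ at $u$.

*The matrix.* Define $p$ by the following rules.

(a) Between ordinary teams, the larger value of $d$ wins. Ties are resolved by name.

(b) Two teams from the same pool toss a fair coin.

(c) With $e,u,u'$ as in the definition of the pools, a team from $A(e,u')$ beats a team from $A(e,u)$ exactly when their labels are allowed by $e$.

(d) A pool team and one of its early opponents have the result prescribed above. A pool team beats any other ordinary team $z$, with two exceptions: it loses if $d(z)=k+1$, and it loses if it belongs to the lead pool of a block whose gatekeeper is $z$.

(e) Suppose two teams belong to pools of different edges $e,e'$, with $e$ senior. The first wins exactly when $e$ checks $e'$ at a common end $u$, the teams belong to $A(e,u)$ and $A(e',u)$, and their labels agree.

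The winners' bracket now follows the prescribed bits, and the $2|E|$ envoys have independent uniform labels. By (c), if the labels of an edge $e$ are allowed, it sends the envoy of $A(e,u)$ to $u$ and that of $A(e,u')$ to $u'$. Otherwise the two are exchanged.

*The first stages.* Pool teams drop only at heights at most $k$ or at least $k+3$. So every team dropping at height $k+1$ is ordinary, and it wins its first losers' game by (a) and (d). After this stage, the only pool teams still in the tournament are the envoys. Every team dropping at height $k+2$ also wins its first losers' game, by (a).

Consequently, an envoy beats every ordinary team it meets in a low losers' game, except when the envoy of a block's lead pool meets that block's gatekeeper. In particular, each fed wire carries an envoy of one of the edges feeding it.

*Claim.* A fed wire of block $u$ with head $e$ carries the envoy of $A(e,u)$ if and only if every edge $e'$ feeding it has sent the envoy of $A(e',u)$ into $u$, and all these envoys have the same label.

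We use induction up the block. The claim holds on drop wires and is preserved at a game with only one fed incoming wire. Consider a game whose incoming wires have heads $e$ and $e'$, with $e$ senior.

If the stated condition holds, induction shows that the envoys of $A(e,u)$ and $A(e',u)$ arrive with equal labels. The first wins by (e).

Conversely, suppose that the envoy of $A(e,u)$ wins this game. Its opponent belongs to an edge $e''$ feeding the other wire, and $e''$ is junior to $e$. By (e), the opponent comes from $A(e'',u)$, the labels agree, and $e$ checks $e''$ at $u$. The paths of $e$ and $e''$ merge at this game, so it is the only game at which they could head different incoming wires. Thus $e''=e'$. Applying induction to both incoming wires proves the claim.

*The title.* Call a non-isolated block *sound* if its gatekeeper wins its top game. By the claim, all non-isolated blocks are sound exactly when the envoys' labels agree at each vertex and are allowed on each edge. Exactly $\sigma$ of the $4^{k|E|}$ label assignments have this property.

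If all these blocks are sound, every envoy is eliminated, and $z^*$ wins the title by (a).

Otherwise some envoy survives stage $r$. Every ordinary team still in the tournament has $d\ge r>m$, so it is not an early opponent and does not have $d=k+1$. If the gatekeeper of a non-isolated block has survived, it has already eliminated the envoy of that block's lead pool. By (d), envoys therefore win all their remaining games against ordinary teams, and an envoy takes the title. □

**Theorem 3.3.** *Let $r\ge24$ and $k=\lfloor r/8\rfloor$. On every $r$-rematch-free bracket:*

1. *the matchup language encodes $2k^2$ bits;*
2. *3-colorability of graphs with at most $2k\lfloor k/2\rfloor$ vertices reduces, in time $n^{O(1)}$, to deciding whether a given team has positive title probability.*

*Proof.* Take $m$ and $I$ as in (3.1), and construct a maximal $(m,r)$-connector graph using heights in $I$. These heights are at least $2k\ge k+3$.

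If some node of height $m$ is not used as a base, choose a team $i$ below it. By Lemma 2.1 and maximality, the $2k$ blocks $\beta_s(i,r)$, for $s\in I$, form a clique. If all bases are used, the ratio of edges to vertices is $2^{r-m}\ge2^{4k}\ge3(2k)^2$, and Lemma 3.4 applies. In either case we obtain a $K_{2k}$ minor.

Keep a spanning tree in each branch set and one edge between each pair of branch sets. Require equal labels along the spanning trees. Each branch set now holds $k$ bits, and we may place an arbitrary constraint on each pair of branch sets.

For (2), let each branch set hold the colors of up to $\lfloor k/2\rfloor$ vertices. Require every pair of branch sets to describe a proper 3-coloring of the vertices they hold, and apply Lemma 3.7.

For (1), allow all pairs of labels between branch sets, apply Lemma 3.7, and set

$$\rho=1-[z^*\text{ wins the title}]+\sum_g\ \sum_{i,j:\ p(i,j)=0}[i\text{ beats }j\text{ in }g].$$

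This function vanishes exactly on the outcomes of positive probability in which $z^*$ wins. In these outcomes the envoys' labels form a solution, and all $2^{2k^2}$ solutions occur. Any two of the $2k^2$ bits can be read from the names of the teams playing at $W(v)$, for a suitable connector $(v,v')$ between branch sets. Their product is therefore given by a sum of matchup securities. □

We can now state the trade-off. Write $N(r)=r\log r$ for the winner language and $N(r)=r^2$ for the matchup language.

**Corollary 3.3.** *For $r\ge2$ with $r2^r\le n$, the minimum extension complexity of the price polytope, over all $r$-rematch-free brackets, is*

$$2^{\Theta(\log n+N(r))}.$$

*Proof.* The first-round games alone give the polytope dimension at least $n/2$. Together with Lemma 3.1 and Theorems 3.2 and 3.3, this proves the lower bound.

For the upper bound, use the grouping in Theorem 3.1. Introduce a nonnegative variable for each locally consistent assignment of bits and labels to a group. Require the variables of each group to sum to one, and require adjacent groups to give the same joint distribution to their shared labels. Sampling from the root downwards extends any feasible point to a distribution on outcomes. Conversely, every distribution on outcomes gives a feasible point. Each payoff is determined within one group, so this program projects onto the price polytope. Its size is $n^{O(1)}2^{O(N(r))}$. □

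ETH implies that neither maximum independent set nor 3-colorability can be solved in time $2^{o(\nu)}$ on graphs with $\nu$ vertices [11].

**Corollary 3.4.** *Assume ETH. Consider a sequence of $r(h)$-rematch-free brackets, one for each large $n=2^h$, constructible in time $n^{O(1)}$. Suppose $N(r(h))/h\to\infty$. Then no admissible market maker can be priced to within $1/3$ in polynomial time. If also $r(h+1)=O(r(h))$, none can be so priced in time $2^{o(N(r(h)))}$.*

*The same conclusions hold, with $N(r)=r^2$, for deciding whether a title probability is positive, and hence for computing it exactly.*

*Proof.* Given a graph with $\nu$ vertices, apply Theorem 3.2 or 3.3 to successive brackets, using the largest $r$ that each permits. Stop at the first $h$ for which the construction accommodates the graph. Then $N(r(h-1))=O(\nu)$, so $h=o(\nu)$ and $n^{O(1)}=2^{o(\nu)}$. Under the additional assumption, $N(r(h))=O(\nu)$ as well. By Lemma 3.1(2) or Theorem 3.3(2), an algorithm with the excluded running time would contradict ETH. □

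Theorem 3.1 and Corollary 3.4 give all the entries of the table in the introduction. For its last row, the largest feasible $r$ is $\log n-\log\log n+O(1)$.

**Corollary 3.5.** *For the link functions of Corollary 3.1, computing a team's title probability is #P-hard, even when every head-to-head probability is $0$, $\frac12$ or $1$.*

*Proof.* The connectors in that proof have heights 4 and 5, so Lemma 3.7 applies with $k=1$ and $m=6$. Given a graph on $N$ vertices, require equal labels within each branch set of the $K_N$ minor. Forbid the pair $(1,1)$ between branch sets that represent adjacent vertices. The solutions are the independent sets of the graph. Counting them is equivalent to counting the solutions of a monotone 2-CNF formula, which is #P-complete [17]. □

## Appendix A. Proofs

**Proof of Lemma 3.1(2)**

*Proof.* We use the familiar connection between bounded-loss market making and linear optimization; see [1]. Convexity and the loss bound give

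$$q\cdot\nabla C(q)\ge C(q)-C(0)\ge\max_\omega q\cdot\phi(\omega)-B.$$

Let $f$ be tradable, and let $q$ be $7B$ times its vector of coefficients. Choose a distribution $\mu$ on $\Omega$ whose expected payoffs are $\nabla C(q)$. The inequality gives $\mathbb E_\mu f\ge\max f-1/7$. Since $f$ is integer-valued, $\mu$ assigns probability at most $1/7$ to outcomes that do not maximize $f$.

Query the price of one security $\phi_a$ at $q$. If the answer is at least $1/2$, the true price is at least $1/6$, so some maximizer has $\phi_a=1$. Replace $f$ by $f+\phi_a$. Otherwise the true price is less than $5/6$, so some maximizer has $\phi_a=0$. Replace $f$ by $f-\phi_a$. In either case, the new maximizers are exactly the old ones with the chosen value of $\phi_a$. Repeating this for every security determines the payoff vector of a maximizer of the original function.

Given a graph with vertex set $V\subseteq\{1,\dots,N\}$ and edge set $E$, put

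$$F=\sum_{j\in V}f_{jj}-\sum_{\{j,l\}\in E}f_{jl}.$$

Apply the procedure to $F-K\rho$, where $K>2\max|F|$ is a polynomially bounded integer. All maximizers have $\rho=0$, so the maximum is

$$\max_{\xi\in\{0,1\}^N}\Bigl(\sum_{j\in V}\xi_j-\sum_{\{j,l\}\in E}\xi_j\xi_l\Bigr).$$

This is the independence number, because deselecting one end of an edge whose ends are both selected never decreases the expression. □

**Proof of Lemma 3.4**

*Proof.* Put $d=3N^2$. Delete vertices, delete edges and contract edges, discarding parallel copies, for as long as the graph remains nonempty and satisfies $|E|\ge d|V|$.

At the end, $|E|=d|V|$ and there are no isolated vertices. Every edge lies in at least $d$ triangles, since otherwise it could be contracted. Choose a vertex of degree at most $2d$. Its neighbors induce a graph $G'$ with at most $2d$ vertices and minimum degree at least $d$.

By inclusion–exclusion, among any three vertices of $G'$ some two have at least $d/3=N^2$ common neighbors. The pairs with fewer than $N^2$ common neighbors therefore form a triangle-free graph on more than $N^2$ vertices. This graph has an independent set of size $N$: take $N$ neighbors of a vertex of degree at least $N$, or, if there is no such vertex, choose greedily.

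We now have $N$ vertices of $G'$, every two of which have at least $N^2\ge N+\binom N2$ common neighbors. Join each pair through a different common neighbor outside these $N$ vertices. This gives a subdivision of $K_N$, and undoing the contractions gives the required minor. □
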